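# On the least size of continuous formulations for nonlinear mixed discrete programming problems and its applications to exact penalty functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear mixed discrete programming problems; Continuous formulation; Exact penalty function; Linearly independent constraint qualification; Lower bound

## Abstract

Exact penalty methods for mixed discrete programming first replace each discrete variable by continuous variables under quadratic constraints, usually one for each admissible value. We study how small such a formulation can be, its size being the number of variables plus the number of inequalities. A variable with $J$ arbitrary real values has a quadratic formulation of size less than $(2J)^{1/3}+15$ that satisfies the linearly independent constraint qualification. For generic (algebraically independent) values, every quadratic formulation has size greater than $(2J)^{1/3}-2$.

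Our main result is that, under a weak constraint qualification, $m$ variables with $J_1,\dots,J_m$ generic values need size of order $\sum_iJ_i^{1/3}$, however they share auxiliary variables. Counting coefficients gives only the order $(\sum_iJ_i)^{1/3}$. Without a constraint qualification, our bound keeps its order for comparable $J_i$ and loses at most a factor $O(1+\log m)$ in general. As an application, for generic values and a stated range of exponents, we find the order of the least size at which a penalty function of Huyer–Neumaier type is locally exact. The results extend to constraints of any fixed higher degree.

## 1. Introduction

In many design problems some variables must be chosen from a catalogue, such as a list of available cross-sections or prices. The entries of a catalogue need not follow any arithmetic pattern. Before a continuous optimization method can be applied, the catalogue has to be described by smooth constraints, and this description can be the largest part of the model.

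We consider the nonlinear mixed discrete programming problem

$$
\begin{cases}\min & f(x,y)\\ \text{s.t.} & h_l(x,y)=0,\quad l=1,\dots,L_1,\\ & g_\ell(x,y)\le0,\quad \ell=1,\dots,L_2,\\ & x\in\mathbb R^n,\quad y\in D=D_1\times\dots\times D_m,\end{cases}\tag{$\bar{\mathrm P}$}
$$

where the functions are continuously differentiable and $D_i=\{a_{i,1},\dots,a_{i,J_i}\}\subset\mathbb R$.

Ma and Zhang [12] treat $(\bar{\mathrm P})$ in two stages. First, as in Yu, Teo and Bai [17], each value $a_{i,j}$ receives a variable that quadratic constraints force to be binary. Second, following Huyer and Neumaier [10], all constraints are moved into an exact penalty function. The second stage adds only one variable, but the first adds $\sum_iJ_i$. We ask how far this number can be reduced while the constraints stay quadratic and the penalty function stays exact.

Several related bounds are known. Logarithmic formulations [16] reduce the number of binary variables but keep a continuous variable for each value. The domain-wall encoding [7] represents $J$ values by $J-1$ variables. A sublinear bound follows from the work of Paterson and Stockmeyer [13]: evaluating $\prod_j(y-a_j)$ by their method gives $O(\sqrt J)$ quadratic equations. On the other side, the usual way to bound the size of a description of generic data is to count its coefficients [1,6,9]. Here this gives a lower bound of order $(\sum_iJ_i)^{1/3}$.

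Counting leaves open whether different discrete variables can share their auxiliary variables. For $m$ sets of $J$ values it allows size $(mJ)^{1/3}$, a saving of $m^{2/3}$ over separate formulations. Savings in Cartesian products cannot be dismissed in advance; see Liu [11] for extended formulations of polytopes.

For quadratic constraints, let $N$ be the number of variables plus the number of inequalities. We prove the following.

1. Every set of $J$ real numbers has a one-to-one formulation with $N<(2J)^{1/3}+15$ that satisfies the linearly independent constraint qualification (LICQ). For generic values, every formulation has $N>(2J)^{1/3}-2$ (Theorems 3.1 and 5.1).
2. For generic values, every formulation of $D_1\times\dots\times D_m$ that satisfies a weak constraint qualification has
$$N\ge\frac32\sum_{i=1}^m\Big(\frac{J_i^{1/3}}{\mathrm e}-1\Big),$$
where $\mathrm e=2.718\ldots$ (Theorem 4.1). Thus sharing saves at most a constant factor, whatever the $J_i$.
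3. For generic values and no constraint qualification, $N\ge\max_s sJ_s^{1/3}/(3\mathrm e)$ when $J_1\ge\dots\ge J_m$ (Theorem 5.2).

The exponent $1/3$ in the construction comes from storing a table in a cubic array and reading it with quadratic forms, an idea used for private information retrieval by Boneh, Goh and Nissim [5]. To come within an additive constant of the counting bound, we make the same variables carry both the address and the table entries.

For the main lower bound, we differentiate the constraints with respect to the data, place the Lagrange multipliers in an exterior algebra, and apply Macaulay's theorem. The nearest idea that we know is that of Shoup and Smolensky [15], who used products of many generic quantities to improve on counting for arithmetic circuits. To our knowledge, the additive estimate and the two bounds for products are new.

Section 2 gives the definitions, and Section 3 the construction. Sections 4 and 5 prove the lower bounds. Section 6 applies them to exact penalty functions, and Section 7 concludes.

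## 2. Continuous formulations

Fix an integer $\nu\ge3$. Constraints will have degree at most $\nu-1$, so **the quadratic case is $\nu=3$**.

**Definition 2.1.** A *formulation* of $D$ is a finite system

$$q_l(z)=0\quad(l\in\mathcal E),\qquad q_l(z)\le0\quad(l\in\mathcal I),\qquad z=(y,v)\in\mathbb R^k,\tag{1}$$

of real polynomials of degree at most $\nu-1$ whose solution set $Z$ is mapped onto $D$ by $z\mapsto y$. Its *size* is $N=k+|\mathcal I|$.

The coefficients may depend on $D$ in any way, and the number of equations is unrestricted. The size is the number of variables after slack variables have been added, and $N\ge m$. Inequalities have to be counted, since each gap between consecutive values can be removed by one inequality $(y-a_j)(y-a_{j+1})\ge0$.

**Definition 2.2.** A formulation is *regular* if $Z\to D$ is bijective, $|\mathcal E|=k$, and at every point of $Z$ the equations have a nonsingular Jacobian and no inequality is active. It is *qualified* if over each point of $D$ there is a point of $Z$ at which the unit vectors $\nabla y_1,\dots,\nabla y_m$ lie in the span of the gradients of the equations and the active inequalities.

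Regular formulations satisfy LICQ and are qualified. More generally, each $y_i$ is locally constant on $Z$, so every point of $Z$ is a local minimizer of $y_i$. Hence any constraint qualification that guarantees Lagrange multipliers makes a formulation qualified. The formulation with one variable per value is also qualified, because its active gradients span the whole space.

**Definition 2.3.** The set $D$ is *generic* if the numbers $a_{i,j}$ are algebraically independent over $\mathbb Q$.

**Remark 2.1.** Some assumption on the values is needed, since binary expansion describes $\{0,\dots,2^r-1\}$ with size $r+1$. However, the lower bounds also apply to most integer data.

Indeed, fix $\nu$, $N$ and the $J_i$. The equations in (1) can be taken linearly independent, so their number is bounded. By the Tarski–Seidenberg theorem, the data admitting a formulation (or a qualified formulation) of size at most $N$ form a semialgebraic set. If this set has no generic point, it has empty interior and lies in the zero set of a nonzero polynomial. Thus each lower bound below holds outside an algebraic hypersurface. In particular, it holds for a proportion tending to one of the integer data in $[-R,R]$ as $R\to\infty$.

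We use standard facts on semialgebraic sets and real closed fields from [2,4].

## 3. A small continuous formulation

In this section $m=1$ and $|D|=J$. After rescaling $y$, we assume that $D\subset[-\frac12,\frac12]$.

Let $\kappa\ge\nu$ be the least integer with $\nu\binom\kappa\nu\ge J$. The letter $S$ denotes a $\nu$-element subset of $\{1,\dots,\kappa\}$. Define $\pi_0,\dots,\pi_{\nu-1}$ by $\prod_{j=1}^\nu(s-j)=s^\nu+\sum_{r<\nu}\pi_rs^r$. The variables are

$$v_1,\dots,v_\kappa,\qquad p_1,\dots,p_{2\nu-2},\qquad w_2,\dots,w_{2\nu-1},\qquad b_1,\dots,b_{\nu-1},\qquad y.$$

We abbreviate $w_0=b_0=1$, $w_1=p_1$, $p_0=\sum_lv_l^2$ and $p_{2\nu-1}=\sum_ll^{2\nu-1}v_l^2$. For constants $c=(c_{S,l})_{l\in S}$ and $\delta>0$, consider the system

$$v_l^2-v_l=\sum_{S\ni l}c_{S,l}\prod_{i\in S\setminus\{l\}}v_i\qquad(1\le l\le\kappa),\tag{2a}$$

$$p_r=\sum_{l=1}^\kappa l^rv_l^2\qquad(1\le r\le2\nu-2),\tag{2b}$$

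$$rw_r=\sum_{i=1}^r(-1)^{i-1}w_{r-i}\,p_i\qquad(2\le r\le2\nu-1),\tag{2c}$$

$$b_{r+1}=b_1b_r\quad(1\le r\le\nu-2),\qquad b_1b_{\nu-1}+\sum_{r=0}^{\nu-1}\pi_rb_r=0,\tag{2d}$$

$$\delta y=p_0-\nu+\sum_{r=1}^{\nu-1}b_rw_{\nu+r},\tag{2e}$$

$$\Big(\sum_lv_l-\nu\Big)^2+\frac{\|v\|^2}{8\nu}+y^2\le\frac12.\tag{2f}$$

All degrees are at most $\nu-1$. There are $\kappa+5\nu-4$ variables, equally many equations, and one inequality.

For small $c$, the vector $v$ will be close to the indicator vector of a set $S$, and its displacement from that vector stores $\nu$ numbers. Equations (2b) and (2c) extract these numbers, and (2d) selects one combination of them.

Newton's identities (2c) express $w_r$ as a polynomial in $p_1,\dots,p_r$. Regarding $p_0,\dots,p_{2\nu-1}$ as independent, define

$$\Psi(p_0,\dots,p_{2\nu-1})=(p_0-\nu,\,w_{\nu+1},\dots,w_{2\nu-1})\in\mathbb R^\nu,\qquad\gamma(s)=(1,s,\dots,s^{2\nu-1}).$$

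**Lemma 3.1.** *Let $p^S=\sum_{l\in S}\gamma(l)$. Then $\Psi(p^S)=0$, and the vectors $\Psi'(p^S)\gamma(l)$, $l\in S$, form a basis of $\mathbb R^\nu$.*

**Proof.** At $p=\gamma(s_1)+\dots+\gamma(s_\nu)$ we have $p_0=\nu$, and $w_r$ is the $r$th elementary symmetric function of $s_1,\dots,s_\nu$. This function is zero for $r>\nu$, so $\Psi(p)=0$. Differentiating with respect to the $s_i$ shows that $\gamma'(l)\in\ker\Psi'(p^S)$ for $l\in S$.

Since $\partial w_r/\partial p_r=\pm1/r$, the matrix $\Psi'(p^S)$ has rank $\nu$, and its kernel has dimension $\nu$. By Hermite interpolation, the vectors $\gamma(l),\gamma'(l)$, $l\in S$, form a basis of $\mathbb R^{2\nu}$. Hence the $\gamma'(l)$ span the kernel and the $\gamma(l)$ span a complement of it. ∎

**Theorem 3.1.** *For suitable $c$ and $\delta$, system (2) is a regular formulation of $D$. Hence every set of $J$ real numbers has a regular formulation of size*

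$$\kappa+5\nu-3<\big((\nu-1)!\,J\big)^{1/\nu}+6\nu-3.$$

**Proof.** At $c=0$, the solutions of (2a) are the points of $\{0,1\}^\kappa$, and the Jacobian is diagonal with entries $\pm1$. By the implicit function theorem, for $c$ in a neighbourhood $U$ of $0$ each of these points continues smoothly to a solution with nonsingular Jacobian. By compactness, for small $U$ there is no other solution in the ball $\|v\|^2\le4\nu$, to which (2f) confines $v$.

Let $v^S(c)$ be the continuation of the indicator vector of $S$. At $c=0$, the first two terms of (2f) sum to $1/8$ at each $v^S$, and to at least $1$ at the other points of $\{0,1\}^\kappa$. Shrink $U$ so that this sum stays below $1/4$ at each $v^S(c)$ and above $1/2$ at the other continuations.

The solutions of (2d) are $b_r=j^r$ for $j=1,\dots,\nu$. They have nonsingular Jacobians because the roots $j$ are simple. At $v=v^S(c)$ and $b_1=j$, the right side of (2e) equals

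$$Y_{S,j}(c)=\Big\langle(1,j,\dots,j^{\nu-1}),\ \Psi\Big(\sum_lv_l^S(c)^2\gamma(l)\Big)\Big\rangle.$$

Both $c$ and $Y=(Y_{S,j})$ have $\nu\binom\kappa\nu$ coordinates, and $Y(0)=0$.

Differentiating (2a) at $c=0$ gives $dv_l^S=dc_{S,l}$ for $l\in S$. For $l\notin S$, the differential of $(v_l^S)^2$ is zero. Therefore

$$dY_{S,j}=2\sum_{l\in S}\big\langle(1,j,\dots,j^{\nu-1}),\ \Psi'(p^S)\gamma(l)\big\rangle\,dc_{S,l}.$$

Thus $Y'(0)$ is block diagonal, with one block for each $S$. Each block is the product of a Vandermonde matrix and a matrix that is invertible by Lemma 3.1. By the inverse function theorem, $Y(U)$ contains a neighbourhood of $0$.

Choose an array $A=(A_{S,j})$ that contains each element of $D$ exactly once and has all remaining entries equal to $1$. For small $\delta>0$ there is $c\in U$ with $Y(c)=\delta A$. The pair $(S,j)$ then gives $y=A_{S,j}$. Inequality (2f) holds strictly if this entry belongs to $D$, and fails if it equals $1$. So $Z\to D$ is bijective. The Jacobian of (2a)–(2e) is block triangular in the order $v,p,w,b,y$, with nonsingular diagonal blocks. This proves regularity.

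Finally, the minimality of $\kappa$ gives $(\kappa-\nu)^\nu\le(\kappa-1)\cdots(\kappa-\nu)<(\nu-1)!\,J$. ∎

Using separate variables for each factor gives the following.

**Corollary 3.1.** *Every $D=D_1\times\dots\times D_m$ has a regular formulation of size less than $\sum_i\big[((\nu-1)!\,J_i)^{1/\nu}+6\nu-3\big]$.*

## 4. A lower bound for qualified formulations

Put $T=\prod_i\{1,\dots,J_i\}$ and $a^t=(a_{1,t_1},\dots,a_{m,t_m})$ for $t\in T$.

A *derivation* of a field is an additive map $\partial$ of the field into itself with $\partial(ab)=a\,\partial b+b\,\partial a$. If $D$ is generic, there are derivations $\partial_{i,j}$ of $\mathbb R$ that send $a_{i,j}$ to $1$ and all the other data to $0$. To obtain them, extend the data to a transcendence basis of $\mathbb R$ over $\mathbb Q$ and take partial derivatives. These extend to $\mathbb R$, because in characteristic zero derivations extend to algebraic extensions.

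For a polynomial map $q$, let $q^\partial$ be obtained by applying $\partial$ to its coefficients.

**Lemma 4.1.** *Let $q=(q_1,\dots,q_E)$ be a polynomial map over a field with a derivation $\partial$. Suppose that a point $z=(y,v)$ and a vector $\lambda$ satisfy $\lambda_lq_l(z)=0$ for all $l$ and $\sum_l\lambda_l\nabla q_l(z)=\nabla y_i$. Then $\partial y_i=-\langle\lambda,q^\partial(z)\rangle$.*

**Proof.** If $\lambda_l\ne0$, then $0=\partial(q_l(z))=q_l^\partial(z)+\langle\nabla q_l(z),\partial z\rangle$. Multiply by $\lambda_l$ and sum over $l$. ∎

For real $\mu\ge1$, write

$$[\mu]_d=\frac{\mu(\mu+1)\cdots(\mu+d-1)}{d!},\qquad[\mu]_0=1.$$

We use the following real-parameter form of Macaulay's theorem; see Björner, Frankl and Stanley [3].

**Lemma 4.2** ([3])**.** *Let $d\ge1$ and $\mu\ge1$. If a set of monomials of degree $d$ in commuting variables has at least $[\mu]_d$ members, then at least $[\mu]_{d-1}$ monomials of degree $d-1$ divide some member of the set.*

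We also need a numerical inequality.

**Lemma 4.3.** *Let $\mu\ge1$, $\eta>\nu$ and $d=\lfloor\nu\mu/\eta\rfloor$. Then*

$$[\mu+\eta-\nu]_{d+\nu}\le(\mathrm e\eta/\nu)^\nu\,[\mu]_d.$$

**Proof.** Put $u=\mu/\eta$ and $\psi(u)=(1+u)^{d+\nu}u^{-d}$. Then

$$\frac{[\mu+\eta-\nu]_{d+\nu}}{[\mu]_d}=\frac{\prod_{r=1}^{\nu}(\mu+\eta-r)}{(d+1)\cdots(d+\nu)}\prod_{r=0}^{d-1}\frac{\mu+\eta+r}{\mu+r}\le\frac{\eta^\nu\psi(u)}{(d+1)\cdots(d+\nu)}.$$

The logarithmic derivative of $\psi$ is $(\nu u-d)/(u(1+u))$, and $d/\nu\le u<(d+1)/\nu$. With $w=d+1$, it follows that $\psi(u)\le\psi(w/\nu)$. The ratio is therefore at most

$$\Big(\frac\eta\nu\Big)^\nu\frac{(w+\nu)^{w+\nu}}{w^w\,(w+1)\cdots(w+\nu)}=\Big(\frac\eta\nu\Big)^\nu\prod_{r=w}^{w+\nu-1}\Big(1+\frac1r\Big)^r\le\Big(\frac{\mathrm e\eta}\nu\Big)^\nu.\qquad∎$$

The next lemma is the main step.

**Lemma 4.4.** *Suppose that points $z^t\in\mathbb R^k$, vectors $\lambda^{i,t}\in\mathbb R^E$, and polynomial maps $B^{i,j}:\mathbb R^k\to\mathbb R^E$ of degree at most $\nu-1$ satisfy*

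$$\langle\lambda^{i,t},B^{i',j}(z^t)\rangle=\begin{cases}1,&i'=i\text{ and }j=t_i,\\0,&\text{otherwise},\end{cases}\tag{3}$$

*for all $t\in T$, $1\le i,i'\le m$ and $1\le j\le J_{i'}$. Then*

$$k+E\ge\nu\sum_{i=1}^m\big(J_i^{1/\nu}/\mathrm e-1\big).$$

**Proof.** An index $i$ with $J_i\le\mathrm e^\nu$ contributes a nonpositive term, and can be removed by fixing $t_i=1$. If no index remains, there is nothing to prove. So assume that $\mathrm e^\nu<J_1\le\dots\le J_m$.

*Step 1: a graded algebra.* Let

$$\mathcal R=\mathbb R[X_0,\dots,X_k]\otimes\Lambda(\xi_1,\dots,\xi_E),$$

where $\Lambda$ denotes the exterior algebra. Give every generator degree one, and let $\mathcal R_d$ be the part of degree $d$. Homogenize the components of $B^{i,j}$ to degree $\nu-1$ by means of $X_0$, call the results $\widetilde B^{i,j}_l$, and set

$$\omega_{i,j}=\sum_l\xi_l\,\widetilde B^{i,j}_l\in\mathcal R_\nu.$$

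For $t\in T$ and $0\le s\le m$, define an algebra homomorphism $\phi_t^s:\mathcal R\to\Lambda(\theta_1,\dots,\theta_s)$ by

$$X_0\mapsto1,\qquad X_r\mapsto z_r^t\quad(1\le r\le k),\qquad\xi_l\mapsto\sum_{i\le s}\lambda_l^{i,t}\theta_i.$$

By (3), $\phi_t^s(\omega_{s,j})$ equals $\theta_s$ if $t_s=j$, and $0$ otherwise. Since $\theta_s^2=0$, every $P\in\mathcal R$ satisfies

$$\phi_t^s(\omega_{s,j}P)=\begin{cases}\theta_s\,\phi_t^{s-1}(P),&t_s=j,\\0,&t_s\ne j.\end{cases}\tag{4}$$

An *$s$-face* is a subset $F\subset T$ obtained by fixing $t_{s+1},\dots,t_m$. Let $H_F(d)$ be the rank of the linear map

$$\mathcal R_d\ni P\longmapsto(\phi_t^s(P))_{t\in F}.\tag{5}$$

For a $0$-face, $H_F(d)=1$ for every $d$. For the $m$-face $T$, we have $H_T(1)\le\dim\mathcal R_1=k+E+1$.

*Step 2: raising the degree.* Let $F$ be an $s$-face with $s\ge1$, and let $F_j=\{t\in F:t_s=j\}$ be its $(s-1)$-faces. By (4), the image of $\omega_{s,j}\mathcal R_d$ under (5) is supported on $F_j$. Its dimension is $H_{F_j}(d)$, because multiplication by $\theta_s$ is injective on $\Lambda(\theta_1,\dots,\theta_{s-1})$. The sets $F_j$ are disjoint, so

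$$H_F(d+\nu)\ge\sum_{j=1}^{J_s}H_{F_j}(d).\tag{6}$$

*Step 3: lowering the degree.* Fix a face $F$, and let $I_d$ be the kernel of (5). Then $\mathcal R_1I_d\subset I_{d+1}$. Order the monomials of each $\mathcal R_d$ lexicographically by their exponent vectors. Call a monomial *standard* if it is not the leading monomial of an element of $I_d$. There are exactly $H_F(d)$ standard monomials of degree $d$.

If $M$ is the leading monomial of $P\in I_d$ and $\chi$ is a generator with $\chi M\ne0$, then $\chi M$ is, up to sign, the leading monomial of $\chi P\in I_{d+1}$. Hence every divisor of a standard monomial is standard. Applying Lemma 4.2 to the exponent vectors gives, for $d\ge1$ and $\mu\ge1$,

$$H_F(d)\ge[\mu]_d\quad\Longrightarrow\quad H_F(d-1)\ge[\mu]_{d-1}.\tag{7}$$

*Step 4: induction.* Define

$$\eta_s=\frac\nu{\mathrm e}J_s^{1/\nu}>\nu,\qquad\mu_0=1,\qquad\mu_s=\mu_{s-1}+\eta_s-\nu,\qquad d_s=\Big\lfloor\frac{\nu\mu_{s-1}}{\eta_s}\Big\rfloor.$$

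Since $\eta_{s+1}\ge\eta_s$, we have $\nu\mu_s/\eta_{s+1}\le\nu\mu_{s-1}/\eta_s+\nu$. Hence

$$d_{s+1}\le d_s+\nu\qquad(1\le s<m).\tag{8}$$

We claim that, for $1\le s\le m$, every $s$-face $F$ satisfies $H_F(d)\ge[\mu_s]_d$ for $0\le d\le d_s+\nu$.

Each $(s-1)$-face $F_j$ satisfies $H_{F_j}(d_s)\ge[\mu_{s-1}]_{d_s}$. For $s=1$ this holds because $[1]_d=1$. For $s>1$ it follows from the induction hypothesis and (8). Now (6), Lemma 4.3 and the identity $J_s=(\mathrm e\eta_s/\nu)^\nu$ give

$$H_F(d_s+\nu)\ge J_s\,[\mu_{s-1}]_{d_s}\ge[\mu_s]_{d_s+\nu}.$$

Repeated use of (7) proves the claim.

Taking $s=m$ and $d=1$ yields $k+E+1\ge\mu_m=1+\sum_s(\eta_s-\nu)$. ∎

**Theorem 4.1.** *If $D$ is generic, every qualified formulation of $D$ has size*

$$N\ge\frac\nu2\sum_{i=1}^m\Big(\frac{J_i^{1/\nu}}{\mathrm e}-1\Big).$$

**Proof.** For each $t\in T$, choose a point $z^t\in Z$ over $a^t$ as in Definition 2.2. At each of these finitely many points, the gradients of the equations span a space of dimension at most $k$. For almost every choice of $k$ linear combinations of the equations, the gradients of the combinations span the same spaces.

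Let $q$ consist of $k$ such combinations and all the inequality functions, so that it has $E=N$ components. There are vectors $\lambda^{i,t}\in\mathbb R^N$, supported on the components that vanish at $z^t$, with $\sum_l\lambda_l^{i,t}\nabla q_l(z^t)=\nabla y_i$. Put $B^{i,j}=-q^{\partial_{i,j}}$. By Lemma 4.1,

$$\langle\lambda^{i,t},B^{i',j}(z^t)\rangle=\partial_{i',j}\,a_{i,t_i},$$

which is (3). Since $k+E\le2N$, the result follows from Lemma 4.4. ∎

**Corollary 4.1.** *For generic $D$, the least size of a qualified formulation lies between $\frac15\sum_iJ_i^{1/\nu}$ and $7\nu\sum_iJ_i^{1/\nu}$.*

**Proof.** Since $m\le N$, Theorem 4.1 gives $N\ge\frac{\nu}{(\nu+2)\mathrm e}\sum_iJ_i^{1/\nu}$, and the constant is at least $3/(5\mathrm e)>1/5$. The upper bound follows from Corollary 3.1. ∎

## 5. Lower bounds without constraint qualifications

We first reduce the number of equations by a classical general position argument.

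**Lemma 5.1.** *If $D$ has a formulation of size $N$, then it has one with $N$ variables, $N+1$ equations and no inequalities.*

**Proof.** Replace each inequality $q_l\le0$ by an equation $q_l+s_l^2=0$ with a new variable $s_l$. Let $Z\subset\mathbb R^N$ be the resulting solution set, and let $V$ be the span of the equations. The semialgebraic set

$$\{(z,P_0,\dots,P_N)\in(\mathbb R^N\setminus Z)\times V^{N+1}:P_0(z)=\dots=P_N(z)=0\}$$

has dimension at most $N+(N+1)(\dim V-1)<\dim V^{N+1}$. Hence some tuple in $V^{N+1}$ has no common zero outside $Z$. ∎

The counting bound follows at once.

**Theorem 5.1.** *If $D$ is generic, every formulation satisfies $\sum_iJ_i\le(N+1)\binom{N+\nu-1}{\nu-1}$. Consequently, the least size $N^*$ of a formulation of a generic set of $J$ real numbers satisfies*

$$-(\nu-1)<N^*-\big((\nu-1)!\,J\big)^{1/\nu}<6\nu-3.$$

**Proof.** The system of Lemma 5.1 has $(N+1)\binom{N+\nu-1}{\nu-1}$ coefficients. Let $K$ be the field that they generate. By the Tarski–Seidenberg theorem, each $D_i$ is described by sign conditions on univariate polynomials over $K$. Since $D_i$ is finite, its points are algebraic over $K$. Comparing transcendence degrees gives the first assertion.

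For $m=1$ it follows that $(\nu-1)!\,J<(N+\nu-1)^\nu$. The upper bound is Theorem 3.1. ∎

To go beyond counting when multipliers may not exist, we approximate the formulation by a nonsingular system.

**Lemma 5.2.** *Suppose that $D$ has a formulation of size $N$, and put $k=2N+1$. For every $\tau>0$ there are a polynomial map $G:\mathbb R^k\to\mathbb R^k$ of degree at most $\nu-1$ and zeros $\zeta^t$ of $G$, $t\in T$, such that $G'(\zeta^t)$ is nonsingular and $|\zeta_i^t-a_{i,t_i}|\le\tau$ for $1\le i\le m$.*

**Proof.** Take the system $q(z)=0$ of Lemma 5.1. We may assume that $\tau$ is smaller than the $\ell_\infty$-distance between any two distinct points of $D$. Choose $R$ so that each $a^t$ has a solution over it of norm at most $R$, and put

$$C_t=\{z:\|z\|\le R+3,\ \|y-a^t\|_\infty\le\tau\}.$$

By compactness, there is $\eta>0$ such that, for every $t$, $\|q(z)\|^2\ge\eta$ whenever $z\in C_t$ and $\|y-a^t\|_\infty=\tau$. Choose $\rho>0$ with $\rho(R+1)^2<\eta$.

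By Sard's theorem there is $\bar z$ with $\|\bar z\|\le1$ such that $\rho\bar z$ is a regular value of $z\mapsto q'(z)^\top q(z)+\rho z$. Then every critical point of

$$W(z)=\|q(z)\|^2+\rho\|z-\bar z\|^2$$

is nondegenerate. The minimum of $W$ on $C_t$ is at most $\rho(R+1)^2$, whereas $W\ge\min\{\eta,\rho(R+2)^2\}$ on the boundary of $C_t$. Hence $W$ has a critical point $z^t$ in the interior of $C_t$. Set

$$G(z,u)=\big(q'(z)^\top u+\rho(z-\bar z),\ u-q(z)\big),\qquad\zeta^t=(z^t,q(z^t)).$$

Then $G(\zeta^t)=0$. The Schur complement of the identity block in $G'(\zeta^t)$ is $\frac12\nabla^2W(z^t)$, which is nonsingular. ∎

**Theorem 5.2.** *Let $D$ be generic, with $J_1\ge\dots\ge J_m$. Every formulation of $D$ has size*

$$N\ge\frac1{3\mathrm e}\max_{1\le s\le m}sJ_s^{1/\nu}\ge\frac{\sum_iJ_i^{1/\nu}}{3\mathrm e(1+\ln m)}.$$

*In particular, $N\ge mJ^{1/\nu}/(3\mathrm e)$ if all $J_i\ge J$.*

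**Proof.** The second inequality follows from $\sum_{s\le m}1/s\le1+\ln m$. A formulation of $D$ is also a formulation of $D_1\times\dots\times D_s$. It therefore suffices to prove that $N\ge mJ_m^{1/\nu}/(3\mathrm e)$.

Let $\mathbb K$ be the real closed field of real Puiseux series in a positive infinitesimal $\tau$. Write $o(1)$ for an element of positive order, including zero. The conclusion of Lemma 5.2 is a first-order sentence with real parameters, so by Tarski's transfer principle it holds over $\mathbb K$. We obtain $G$ and $\zeta^t$ over $\mathbb K$ with $\zeta_i^t=a_{i,t_i}+o(1)$ for $i\le m$.

Extend each $\partial_{i,j}$ to $\mathbb K$ coefficientwise. The extension is a derivation and maps $o(1)$ to $o(1)$. Let $\lambda^{i,t}$ be the $i$th row of $G'(\zeta^t)^{-1}$, and let $B^{i,j}=-G^{\partial_{i,j}}$. By Lemma 4.1, identity (3) holds at the points $\zeta^t$ up to $o(1)$. For $t,t'\in T$, define

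$$M_{t,t'}=\det\Big(\big\langle\lambda^{i,t},B^{r,t'_r}(\zeta^t)\big\rangle\Big)_{i,r=1}^m.$$

Then $M_{t,t}=1+o(1)$, and $M_{t,t'}=o(1)$ for $t\ne t'$. So the matrix $M$ has rank $|T|$.

By the Cauchy–Binet formula, $M_{t,t'}$ is a sum of $\binom km$ terms, where $k=2N+1$. Each term is a minor of $(\lambda^{1,t},\dots,\lambda^{m,t})$ times the value at $\zeta^t$ of a polynomial that depends on $t'$ but not on $t$. These polynomials have degree at most $(\nu-1)m$. Expanding them into monomials writes $M$ as a sum of matrices of rank at most one, and gives

$$J_m^m\le|T|\le\binom km\binom{k+(\nu-1)m}{(\nu-1)m}.$$

Now use $\binom ab\le(\mathrm ea/b)^b$, together with $k\le3N$, $m\le N$ and $\nu\ge3$. The right side is at most $(3\mathrm eN/m)^{\nu m}$, which proves the claim. ∎

## 6. Applications to exact penalty functions

Let $(\mathrm P)$ be the problem obtained from $(\bar{\mathrm P})$ by replacing the condition $y\in D$ with a formulation (1). Let $\Delta(x,z)$ be the sum of the squared violations of all constraints of $(\mathrm P)$. Fix exponents with

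$$0<\beta\le\alpha<3\beta,$$

for example $\alpha=\beta=1$. For $\sigma>0$ we use the following basic penalty function of Huyer–Neumaier type:

$$f_\sigma(x,z,\varepsilon)=\begin{cases}f(x,y)+\varepsilon^{-\alpha}\Delta(x,z)+\sigma\varepsilon^\beta,&\varepsilon>0,\\ f(x,y),&\varepsilon=0,\ \Delta(x,z)=0,\\+\infty,&\text{otherwise}.\end{cases}$$

**Definition 6.1.** A formulation has the *local exactness property* if the following holds for every problem $(\bar{\mathrm P})$ with discrete set $D$. Let $(x^*,z^*)$ be any local minimizer of $(\mathrm P)$ at which the $x$-gradients of the $h_l$ and the active $g_\ell$ are linearly independent. Then $(x^*,z^*,0)$ is a local minimizer of $f_\sigma$ for all sufficiently large $\sigma$.

The next theorem uses the standard error bound argument; compare [8,10].

**Theorem 6.1.** *Every regular formulation has the local exactness property. Moreover, projection is a bijection between the local minimizers of $(\mathrm P)$ and those of $(\bar{\mathrm P})$, and likewise for global minimizers.*

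**Proof.** Since $Z$ is finite and $Z\to D$ is bijective, projection is a homeomorphism between the two feasible sets that preserves the objective. This proves the second assertion.

At a point as in Definition 6.1, the Jacobian of the active constraints of $(\mathrm P)$ is block triangular and has full row rank. Under LICQ, the distance to the feasible set is locally at most a constant times $\sqrt\Delta$ [14]. Since $f$ is locally Lipschitz, there is $C$ such that $f(x,y)\ge f(x^*,y^*)-C\sqrt{\Delta(x,z)}$ near $(x^*,z^*)$. For $\varepsilon>0$ and $\Delta\le1$, the weighted arithmetic–geometric mean inequality and $\beta\le\alpha$ give

$$\varepsilon^{-\alpha}\Delta+\sigma\varepsilon^\beta\ge\sigma^{\alpha/(\alpha+\beta)}\Delta^{\beta/(\alpha+\beta)}\ge\sigma^{\alpha/(\alpha+\beta)}\sqrt\Delta.$$

It suffices to take $\sigma^{\alpha/(\alpha+\beta)}\ge C$. ∎

Conversely, local exactness forces the hypothesis of Theorem 4.1.

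**Theorem 6.2.** *Every formulation with the local exactness property is qualified. Hence, for generic $D$, the least size $N^*$ of such a formulation is of order $\sum_iJ_i^{1/\nu}$, with constants depending only on $\nu$. In the quadratic case,*

$$\sum_{i=1}^m\Big(\frac3{2\mathrm e}J_i^{1/3}-\frac32\Big)\le N^*<\sum_{i=1}^m\big((2J_i)^{1/3}+15\big).$$

**Proof.** Take $f=y_i$ and no constraints $h_l,g_\ell$. Every $z\in Z$ is then a local minimizer of $(\mathrm P)$. Let $u$ be orthogonal to all active gradients at $z$, so that $\Delta(z+su)=O(s^4)$ as $s\to0$. With $\varepsilon=|s|^{4/(\alpha+\beta)}$ we obtain

$$f_\sigma(z+su,\varepsilon)=y_i+su_i+O\big(|s|^{4\beta/(\alpha+\beta)}\big)=y_i+su_i+o(|s|),$$

because $\alpha<3\beta$. Local exactness forces $u_i=0$. Thus $\nabla y_i$ lies in the span of the active gradients for each $i$, and the formulation is qualified.

The bounds follow from Theorems 4.1 and 6.1 and Corollaries 3.1 and 4.1. ∎

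**Example 6.1.** Take quadratic constraints and generic sets with $J_i=10^6$ values. Then $\kappa=127$ in Section 3, and the bounds on $N^*$ are as follows.

| | $m=1$ | $m=1000$ |
|---|---:|---:|
| Variables added with one variable per value | $10^6$ | $10^9$ |
| Upper bound, Theorem 3.1 | 139 | 139,000 |
| Lower bound, Theorem 4.1 | 54 | 53,682 |
| Counting bound, Theorem 5.1 | 125 | 1,259 |

## 7. Conclusions

The $\sum_iJ_i$ variables introduced in the first stage of the method in [12] can be reduced to $O(\sum_iJ_i^{1/3})$. The constraints stay quadratic, the local minimizers of the constrained problem are unchanged, and the penalty function $f_\sigma$ is locally exact. For generic values no smaller order is compatible with these properties, and for one discrete variable the least size is determined up to an additive constant.

These results concern size, and we make no claim about running time. System (2) still has at least $J$ coefficients, which may be irrational, and it uses a small parameter $\delta$.

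Two questions remain open. For many discrete variables, the leading constants in Theorem 6.2 differ by a factor of about $2.28$. For formulations that are not qualified, we do not know whether the logarithmic loss in Theorem 5.2 is necessary when the $J_i$ differ widely.
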